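# Nearly Optimal Partnership Contracts: Disposal and Liability

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal contract for a partnership with moral hazard may exist only as a limit of contracts with ever larger fines. We determine how fast the fines must grow in the worst case, for two risk-neutral partners with at most $N$ actions each and $K$ output levels. The least liability that brings the partners within $\varepsilon$ of the second best is of order $\varepsilon^{-\theta}$. If $K=2$, an optimal contract always exists. If output may be thrown away, the largest $\theta$ is of order $N^{2K-5}$ for each fixed $K\ge3$. If all output must be distributed, it is of order $N^{K-2}$ for each fixed $K\ge4$.

## 1 Introduction

We ask how much wealth partners must put at risk in order to come close to an optimal sharing contract. Cheng (2004) studies finite partnerships in which output may be left undistributed and fines are unrestricted. With two partners, two actions and two outputs, he shows that the optimum either has no incentive cost or lies near a pure strategy profile. His optimal contracts are understood asymptotically, because the supremum need not be attained in general. We determine how much this qualification conceals when the same two partners have more actions and more outputs.

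The closest earlier work is Legros and Matthews (1993). They approach efficiency in a large class of deterministic partnerships by letting one partner take an inefficient action with small probability, the accuracy being limited only by liability. A fine that is levied with probability $\varepsilon$ must be of order $1/\varepsilon$ to matter, and one might expect this rate in general. Legros and Matsushima (1991) treat exact efficiency with stochastic output and limited liability. Conditions for near efficiency are reviewed by d'Aspremont and Gérard-Varet (1998), and are given by Rahman and Obara (2010) for partnerships with a mediator. We know of no earlier worst-case rate for the liability.

With two outputs the qualification turns out to be unnecessary, whatever the number of actions. With $K\ge3$ outputs and $N$ actions, the required liability can be $\varepsilon^{-\theta}$ with $\theta$ of order $N^{2K-5}$, and for fixed $K$ this order cannot be exceeded. In our examples the optimum is approached near an efficient pure profile, at a vanishing incentive cost. Thus even both of Cheng's alternatives together do not keep the fines moderate. Under the exact budget constraint the worst case is of order $N^{K-2}$ for $K\ge4$, so disposal almost squares the worst exponent.

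The general tools are borrowed. Puiseux series were brought to game theory by Bewley and Kohlberg (1976). Chains of inequalities $t_{k+1}\le t_k^n$ are the usual source of large Łojasiewicz exponents (see Kollár (1999)), and Hansen, Koucký and Miltersen (2009) found related growth in stochastic games. Section 4 adapts the deformation method of Canny (1990) and Jeronimo, Perrucci and Tsigaridas (2013). What is new is the construction of partnerships that force such chains on every nearly optimal contract, and the separation argument that gives the matching upper bound.

Section 2 defines the liability exponent. Section 3 separates the two incentive problems and settles the case of two outputs. Sections 4 and 5 prove the upper bounds. Sections 6 and 7 construct the examples, and Section 8 puts the results together.

## 2 Budget Constraints and Liability

Partner $i=1,2$ has a set $A_i$ of at most $N$ actions, with costs $v_i$. The outputs are $y=(y_1,\dots,y_K)$, and $\pi(a,b)$ is their distribution under the actions $a,b$. A mixed profile is written $\alpha=(p,q)$. A contract gives partner $i$ the share $s_{ik}$ at output $k$, so that his payoff is $\pi(\alpha)\cdot s_i-v_i(\alpha_i)$. Contracts satisfy either the exact budget constraint

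$$s_{1k}+s_{2k}=y_k\quad\text{for all }k,\tag{1}$$

or the weaker budget constraint

$$s_{1k}+s_{2k}\le y_k\quad\text{for all }k.\tag{2}$$

An *arrangement* is a contract together with one of its Nash equilibria. Its value is the sum of the payoffs,

$$W(\alpha)-\sum_k\pi_k(\alpha)(y_k-s_{1k}-s_{2k}),\qquad W(\alpha)=\pi(\alpha)\cdot y-v_1(p)-v_2(q).\tag{3}$$

We call the sum in (3) the *waste*. Let $m^\ast$ be the supremum of the value under the budget constraint in force. Under (2) this is Cheng's $\sup_\alpha m(\alpha)$. It is at most the first best $W^\ast=\max W$.

Let $L(\varepsilon)$ be the least $L\ge1$ such that some arrangement with all $s_{ik}\ge-L$ has value at least $m^\ast-\varepsilon$. Such shares also satisfy $s_{ik}\le y_k+L$, so the minimum exists by compactness.

We use three standard facts about semialgebraic sets (Bochnak, Coste and Roy (1998)). They are closed under projection, they have finitely many connected components, and a semialgebraic function of one variable has a one-sided Puiseux expansion. It follows that

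$$L(\varepsilon)\sim c\,\varepsilon^{-\theta}\qquad(\varepsilon\downarrow0)$$

for some $c>0$ and some rational $\theta\ge0$. We call $\theta$ the *liability exponent*. By compactness, $\theta=0$ if and only if an optimal contract exists. Adding a constant to all outputs, or to all costs of a partner, leaves $\theta$ unchanged.

## 3 Two-Output Games

Fix nonempty sets $I_i\subseteq A_i$. Let $\phi_1(s_1)$ be the largest $u$ for which some distribution $q$ on $I_2$ satisfies

$$\pi(a,q)\cdot s_1-u\le v_1(a)\quad\text{for all }a\in A_1,\text{ with equality on }I_1.\tag{4}$$

Put $\phi_1=-\infty$ if there is no solution, and define $\phi_2(s_2)$ symmetrically. Adding a constant to $s_i$ adds the same constant to $\phi_i$.

**Proposition 1** *A contract with $\phi_1+\phi_2>-\infty$ has an equilibrium of value $\phi_1(s_1)+\phi_2(s_2)$. For some $I_1,I_2$, the supremum of this sum over contracts is $m^\ast$.*

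**Proof.** The maximizing $q$ for $\phi_1$ and the maximizing $p$ for $\phi_2$ are best responses to each other. Conversely, an equilibrium with supports $I_1,I_2$ solves both systems, so its value is at most $\phi_1+\phi_2$. There are finitely many pairs of supports. ■

The scale of a contract can be moved to the right-hand side of (4). Suppose $s_1=z(0,1,x)$, where $x\in\mathbb R^{K-2}$ and $\sigma z\ge0$ for a sign $\sigma$. With $\tilde q=zq$, system (4) becomes

$$\sigma\tilde q\ge0,\qquad\sum_{b\in I_2}\tilde q_b=z,\qquad\sum_{b\in I_2}\tilde q_b\,\pi(a,b)\cdot(0,1,x)-u\le v_1(a),\tag{5}$$

again with equality on $I_1$. This is valid for $z=0$ as well, since (4) then does not depend on $q$.

**Theorem 2** *Every two-partner game with two outputs has an optimal contract, under either budget constraint.*

**Proof.** Write $s_i=c_i(1,1)+z_i(0,1)$, and fix $I_1,I_2$ and the signs of $z_1,z_2$. There is no $x$ in (5). The two systems (5), the budget constraint and the value $c_1+c_2+u_1+u_2$ are therefore linear in $(c,z,u,\tilde p,\tilde q)$. Hence $m^\ast$ is the largest value among finitely many linear programs that are bounded above, and it is attained. ■

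## 4 Small Solutions of Polynomial Inequalities

A set is *described by* certain polynomials if it is a Boolean combination of conditions on their signs. We write $X_\omega$ for the section of $X$ at the parameter vector $\omega$, and $\|\cdot\|$ for the maximum norm. Throughout, $D\ge2$ is even.

We need the following fact (Nie (2012), Section 3). For $1\le l\le d+1$ there is a nonzero homogeneous polynomial $\Delta$ in the coefficients of $l$ polynomials of degree $D$ in $d$ variables. It vanishes whenever these have a common zero at which their gradients are linearly dependent. Its degree is

$$(d+1)\binom d{l-1}D^{l-1}(D-1)^{d-l+1}\ \le\ M_d:=(d+1)(2D)^d.$$

For $d=0$, $\Delta$ is the single coefficient itself.

**Lemma 3** *Let $X$ be a set of points $(x,t,\omega)$ with $x\in\mathbb R^d$ and $t\in\mathbb R$, described by polynomials of degree at most $D$ in $x$ and at most one in $\omega$. There are finitely many nonzero polynomials $Q(t,\omega)$, of degree at most $M_d$ in $\omega$, with the following property. If $t_0<\infty$ is the supremum of $t$ on a connected component of some set $X_\omega\cap\{t>a\}$, then $Q(t_0,\omega)=0$ for one of them. If the describing polynomials are affine in $(t,\omega)$, the $Q$ have total degree at most $M_d$.*

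**Proof.** The set $X$ is a finite union of sets defined by conjunctions of weak and strict inequalities. A component for $X$ is a finite union of components for these pieces, so we may assume that $X$ is one piece.

Replace each strict inequality $g>0$ by $g-\eta\ge0$, and add $1-\eta\sum x_k^2\ge0$. Write the resulting system as $g_i\ge0$, and its solution set as $X^\eta$. Choose polynomials $G_i(x)$ of degree $D$, positive on $\mathbb R^d$, such that $\Delta\ne0$ on every subfamily of at most $d+1$ of them. This is possible because the positive polynomials contain an open set.

For each such subfamily $S$, the polynomial $\Delta((g_i+\zeta G_i)_{i\in S})$ in $(\zeta,\eta,t,\omega)$ is nonzero, since its top coefficient in $\zeta$ is $\Delta((G_i)_{i\in S})$. Let $P_S(\eta,t,\omega)$ be its lowest nonzero coefficient in $\zeta$. Let $Q_S(t,\omega)$ be the lowest nonzero coefficient of $P_S$ in $\eta$. The $Q_S$ satisfy the degree bounds.

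Now let $C$ be a component as in the statement, and fix $a<a'<t_0$. For $\eta>0$, the set $C^\eta=C\cap X^\eta_\omega\cap\{t\ge a'\}$ is bounded. It is also open and closed in the closed set $X^\eta_\omega\cap\{t\ge a'\}$. Hence it is compact, and it has a compact neighborhood $U$ containing no other point of that closed set. The maximum $t_\eta$ of $t$ on $C^\eta$ tends to $t_0$ as $\eta\downarrow0$.

Fix a small $\eta$, and maximize $t$ on $U$ subject to all $g_i+\zeta G_i\ge0$. The maximum is at least $t_\eta$, and as $\zeta\downarrow0$ the maximizers accumulate only in $C^\eta$. So the maximum tends to $t_\eta$, and the maximizers are eventually interior to $U$.

At an interior maximizer the $x$-gradients of the active constraints are linearly dependent, for otherwise the implicit function theorem would let us raise $t$. A minimal dependent subfamily $S$ has at most $d+1$ members, and its $\Delta$ vanishes. Letting $\zeta\downarrow0$ along a sequence with the same $S$ gives $P_S(\eta,t_\eta,\omega)=0$. Letting $\eta\downarrow0$ in the same way gives $Q_S(t_0,\omega)=0$. ■

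**Lemma 4** *Let $X$ be a set of points $(x,\omega)$ with $x\in\mathbb R^d$, $d\ge1$, described by polynomials of degree at most $D$ in $x$ and at most one in $\omega$. There are a constant $c$ and finitely many nonzero polynomials $R(\omega)$ of degree at most $M_{d-1}$ such that, when no $R(\omega)$ is zero, every connected component of $X_\omega$ contains a point with*

$$\|x\|\le c\,(1+\|\omega\|)^{M_{d-1}}\big/\min_R|R(\omega)|.$$

**Proof.** Cover $X$ by the $2d$ pieces on which $\|x\|=-t$ and $x_j=\pm t$. On each piece use $t$ and the other $d-1$ entries of $x$ as coordinates. If $\nu$ is the infimum of the norm on a component of $X_\omega$, then $-\nu$ is a supremum as in Lemma 3 for one of the pieces, with $a=-\nu-1$. Hence $Q(-\nu,\omega)=0$. Take for the $R$ the leading coefficients in $t$ of the $Q$, and apply Cauchy's bound on the roots of a polynomial. ■

These lemmas apply to our incentive problems for the following reason. If a system of linear inequalities is solvable, it has a solution obtained by choosing a nonsingular square submatrix, making those rows tight, and setting the other unknowns to zero. Each slack at this point is a ratio of minors of the augmented matrix. Solvability is therefore described by these minors.

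Our systems have at most $2N+2$ unknowns. Their coefficients are affine in $x$, and the parameters enter affinely and only on the right-hand side. So the minors are affine in the parameters, and we may take $D=2N+4$.

## 5 Sufficient Liability

A contract under (2) has $2K-2$ essential coordinates, for which Lemma 4 gives the exponent $O(N^{2K-3})$. To gain two more powers of $N$, we show that either three budget constraints can be made to bind, or the problem splits between the partners.

**Theorem 5** *For each $K\ge3$ there is a constant $C(K)$ such that every two-partner game has $\theta\le C(K)N^{K-2}$ under (1), and $\theta\le C(K)N^{2K-5}$ under (2).*

**Proof.** Fix $I_1,I_2$ as in Proposition 1. Whenever a set of budget constraints is required to bind, we label it $\{1,\dots,j\}$ and normalize $y_1=s_{11}=s_{21}=0$.

Under (1) the normalized contracts have $K-1$ coordinates. Apply Lemma 4 to the set where $\phi_1+\phi_2\ge m^\ast-\varepsilon$, with $\omega=\varepsilon$. A nonzero polynomial of degree at most $M$ satisfies $|R(\varepsilon)|\ge c\varepsilon^M$ for small $\varepsilon$. Hence $\theta\le M_{K-2}$.

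Under (2), let $m_j$ be the supremum of $\phi_1+\phi_2$ over contracts with at least $j$ binding constraints. Adding a constant to $s_1$ shows that $m_1=m^\ast$. If $m_3=m^\ast$, we can fix three binding constraints. This leaves $2K-4$ coordinates, and the same argument gives $\theta\le M_{2K-5}$.

Otherwise $m_j=m^\ast>m_{j+1}$ for some $j\in\{1,2\}$. Fix $j$ binding constraints with which $m^\ast$ is approached. Let $H_1\times H_2$ be a product of affine spaces of share vectors on which they bind, and let $\Psi$ be the supremum of $\phi_1+\phi_2$ over the contracts in it. A *peak* of $\phi_i$ is a finite supremum of $\phi_i$ on a component of a set $\{s_i\in H_i:\phi_i>a\}$. By Lemma 3, applied to $\{(s_i,t):t\le\phi_i(s_i)\}$, there are finitely many peaks.

*Claim.* If $\Psi>m_{j+1}$, then $\Psi=\kappa_1+\kappa_2$ for peaks $\kappa_i$ with the following property. Whenever $r_i<\kappa_i$ and $r_1+r_2>m_{j+1}$, the sets $\{s_i\in H_i:\phi_i\ge r_i\}$ have components whose product consists entirely of contracts.

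To see this, let $C_i\subseteq H_i$ be connected sets with $\phi_1+\phi_2>m_{j+1}$ on $C_1\times C_2$. The contracts in this product form a relatively closed set. They also form a relatively open set, because no further constraint can bind at any of them. So if the product contains one contract, it consists of contracts.

Given a contract with $\phi_1+\phi_2>m_{j+1}$, choose $a_i<\phi_i(s_i)$ with $a_1+a_2>m_{j+1}$. Take for $C_i$ the component of $\{\phi_i>a_i\}$ containing $s_i$. Then $\sup_{C_1}\phi_1+\sup_{C_2}\phi_2$ lies between the value of the contract and $\Psi$. As there are finitely many peaks, it equals $\Psi$ for some such pair. Choose points of these $C_i$ with $\phi_i\ge r_i$, and apply the preceding paragraph to their components in $\{\phi_i\ge r_i\}$. This proves the claim.

If $j=1$, take $H_i=\{s_{i1}=0\}$, so that $\Psi=m^\ast$. Use the claim with $r_i=\kappa_i-\varepsilon/2$, and apply Lemma 4 to each partner separately. This gives $\theta\le M_{K-2}$.

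If $j=2$, let $H_1,H_2$ be given by $s_{11}=s_{21}=0$, $s_{12}=z$ and $s_{22}=y_2-z$. Then $\sup_z\Psi(z)=m^\ast$. If some $z$ attains this supremum, the argument for $j=1$ applies.

In the remaining case, take a strictly monotone sequence $z\to z_0\in[-\infty,\infty]$ along which $\Psi(z)\to m^\ast$. Put $\zeta=|z-z_0|$ if $z_0$ is finite, and $\zeta=1/|z|$ otherwise. Both $s_{i2}$ are eventually nonzero with fixed signs, so we can write $s_i=s_{i2}(0,1,x)$ and use (5).

By Lemma 3, the peaks $\kappa_i(z)$ of the claim are roots of polynomials $Q(\cdot,z)$ of total degree at most $M:=M_{K-2}$. Along a subsequence, each $\kappa_i$ is given by a fixed Puiseux series in $\zeta$. Since $0<m^\ast-\Psi(z)\to0$,

$$m^\ast-\kappa_1-\kappa_2\sim c\,\zeta^\rho\qquad\text{for some }\rho>0.$$

The exponent $\rho$ occurs in at least one of the two series, say $\kappa_i$. Let $e$ be the least common denominator of the exponents of that series, and put $\tau=\zeta^{1/e}$. Then $m^\ast-\Psi(z)=O(\tau)$.

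The $e$ conjugates of $\kappa_i$ are distinct roots of $Q$ with the same order of growth. In particular $e\le M$. A product of roots of a polynomial is bounded in modulus by the sum of the moduli of its coefficients divided by that of its leading coefficient (Landau's inequality). Here this ratio is $O(\zeta^{-M})$, so $|\kappa_i|^e=O(\zeta^{-M})$. Since $\kappa_1+\kappa_2$ is bounded, we obtain

$$|z|,\ |\kappa_1|,\ |\kappa_2|=O(\tau^{-M}).$$

For each partner, apply Lemma 4 to $\{x:\phi_i\ge r_i\}$ with $\omega=(r_i,z)$. The polynomials $R$ have degree at most $M':=M_{K-3}$. Choose $r_i\in[\kappa_i-2\tau,\kappa_i-\tau]$ at distance at least $c\tau$ from all the complex roots of all $R(\cdot,z)$. The leading coefficient of each $R(\cdot,z)$ has modulus at least $c\zeta^{M'}$, so $|R(r_i,z)|\ge c\tau^{2MM'}$.

Each of the two components in the claim therefore contains a point with $\|x\|=O(\tau^{-3MM'})$. These points form a contract of size $O(\tau^{-4MM'})$ and value at least $m^\ast-O(\tau)$. Since $L(\varepsilon)\sim c\varepsilon^{-\theta}$, a bound along a sequence suffices, and

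$$\theta\le4M_{K-2}M_{K-3}\le C(K)N^{2K-5}.\qquad■$$

## 6 Necessary Liability under the Weaker Budget Constraint

In this section and the next, an action consists of a *role* and the positions of some on/off *switches*. Each role and each switch has a cost and a *term*. A term is a vector in $\mathbb R^K$ with coordinate sum zero, which may depend on the other partner's action. We write $[r]$ for the indicator that the other partner uses $r$.

The output distribution is a fixed $\pi^0$ plus $\gamma$ times the sum of the terms of the two chosen roles and of the switches that are on. Here $\gamma>0$ is a small constant. The cost of an action is $\gamma$ times the sum of the corresponding costs, and payoff differences are measured in units of $\gamma$.

Each partner's payoff will be additive across his role and his switches. In equilibrium, therefore, every role in use is a best role, and a switch that is sometimes off has a gain of at most zero.

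**Theorem 6** *Let $K\ge3$ and $n\ge1$. There is a two-partner game with $K$ outputs and at most $12Kn$ actions each for which, under (2), $m^\ast=W^\ast$ and $\theta\ge n^{2K-5}$. The first best is approached by arrangements whose profiles converge to a pure profile.*

The idea is that partner one needs a very large reward at the high output. Partner two must pay it, and he then needs a far larger fine elsewhere. Most of the outputs are rare, and disposal lets the two shares at these outputs be set independently. Most of them can thus serve once in each partner's chain of inequalities.

**Proof.** *The game.* Put $d=K-2$. Label the outputs $0,H,1,\dots,d$, with $y_0=2$, $y_H=6$ and $y_k=2-k/d$. With unit vectors $e_k$, let

$$\pi^0=\tfrac12(e_0+e_H),\qquad Z=e_H-e_0,\qquad E_k=e_k-e_0,\qquad F=E_d.$$

The basic roles and the switches are as follows.

| Partner | Role or switch | Cost | Term |
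|---|---|---|---|
| 1 | $a_0$ | 0 | $0$ |
| 1 | $a_j$, $1\le j\le n$ | 5 | $[b_j]Z+[b_{j-1}]F$ |
| 1 | $a^\ast$ | 9 | $[b_n]Z$ |
| 1 | $a'$ | 0 | $[b_n]F$ |
| 1 | switch *shirk* | $-3$ | $-Z$ |
| 1 | switch *spoil* | 0 | $F$ |
| 2 | $b_0,\dots,b_n$ | 0 | $0$ |
| 2 | switch *shirk* | $-3$ | $-2Z+[a']Z+[a^\ast]F$ |
| 2 | switch *probe* | 0 | $-[a^\ast]Z+[a']F$ |

For $d=1$ this is the whole game. For $d\ge2$ we add the following roles.

For $1\le k<d$ and $1\le j\le n$ there are roles $a_{kj}$ and $b_{kj}$ with zero cost and zero term. By convention $[a_{k0}]=1$ and $b_{k0}=b_n$. Partner two also has a role $b^\ast$ with cost 5 and term $5(E_1+\dots+E_{d-1})$.

A *test* of partner two is a role with the cost and term of $b^\ast$, plus one of the extra terms

$$E_1,\qquad-[a_{kj}]Z-[a_{k,j-1}]E_k,\qquad E_{k+1}+[a_{kn}]Z\ \ (k<d-1),\qquad-Z+[a_{d-1,n}]F.\tag{6}$$

The first of these tests costs one unit more. Let $B$ consist of $b^\ast$ and these tests.

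A *test* of partner one is a role with the cost and term of $a^\ast$, plus one of the extra terms

$$\begin{gathered}{}[b_{kj}]Z+[b_{k,j-1}]E_k,\qquad-[B]E_{k+1}-[b_{kn}]Z\ \ (k<d-1),\\{}[\text{shirk}]Z-[b_{d-1,n}]Z,\qquad[\text{shirk}]Z+[b^\ast]F.\end{gathered}\tag{7}$$

All added roles of partner two count as $b_0$ in the term of $a_1$. Every other indicator refers only to what it names. In particular, $[a^\ast]$ and $[b^\ast]$ vanish on tests.

The total coefficient of each $E_k$ is always nonnegative, and for $k<d$ it is at least 3 on $B$. For small $\gamma$ we therefore have probability distributions, with $\pi_0,\pi_H\ge1/4$.

We have $Z\cdot y=4$, $E_k\cdot y<0$ and $F\cdot y=-1$. Comparing the coefficients of $Z$ with the costs shows that $W^\ast=\pi^0\cdot y$, attained at $(a_0,b_0)$ with all switches off. It also shows that $W\le W^\ast-\gamma$ whenever a partner shirks, spoils or uses $B$.

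For any contract write

$$z=Z\cdot s_1,\quad f_k=-E_k\cdot s_1,\quad f=f_d,\qquad w=-Z\cdot s_2,\quad\rho_k=E_k\cdot s_2,\quad h=-\rho_d.$$

The probabilities of the roles are denoted $p_j,p^\ast,p',p_{kj}$ and $q_j,q^\ast,q_{kj}$, where $q_0$ includes the added roles. Let $q_B$, $q_{\rm sh}$ and $q_{\rm pr}$ be the probabilities that partner two uses $B$, shirks and probes.

*Nearly efficient arrangements have large fines.* Consider an arrangement of value at least $W^\ast-\varepsilon$, with $\varepsilon$ small. Shirking, spoiling and $B$ have probability $O(\varepsilon)$, and the waste is at most $\varepsilon$. The amounts thrown away at $0$ and $H$ are at most $4\varepsilon$, so

$$|z-w-4|\le4\varepsilon.$$

The amount thrown away at output $k\in\{1,\dots,d\}$ is at least $f_k-\rho_k-1$.

Partner one's switches give $z\ge3$ and $f\ge0$. Hence $w\ge-1-4\varepsilon$. Partner two's gain from shirking is $3+\lambda w-p^\ast h$ for some $\lambda\in[1,2]$, so

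$$p^\ast h\ge3+\lambda w>0.\tag{8}$$

Thus $h>0$ and $a^\ast$ is used. Let $g\ge0$ be the advantage of partner one's best roles over $a_0$. Then

$$g=(q_n-q_{\rm pr})z-q_{\rm sh}f-9.$$

It follows that $q_nz\ge9$, $q_{\rm pr}<1$ and $w\ge z/3$. The gain $p^\ast w-p'h$ from probing is therefore at most zero. So $a'$ is used too, and $g=q_{\rm sh}z-(q_n+q_{\rm pr})f$. This gives

$$q_nf\le q_{\rm sh}z,\qquad g\le q_{\rm sh}z.\tag{9}$$

Output $d$ has probability at least $\gamma p^\ast q_{\rm sh}$, and at least $h-1$ is thrown away there. By (8), $p^\ast(h-1)\ge w\ge z/3$. Hence $q_{\rm sh}z=O(\varepsilon)$.

Put $t_k=f_k/z$. From (9) we get $g\le1$ and $t_d\le q_nf/9=O(\varepsilon)$. Since $a_j$ has advantage at most $g$, we have $q_jz\le t_dq_{j-1}z+6$. Iterating gives $9\le q_nz\le t_d^nz+7$. Therefore

$$t_d>0,\qquad z\ge t_d^{-n}.\tag{10}$$

If $d=1$, this is the required bound $z\ge c\varepsilon^{-n}$.

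Let $d\ge2$. A test of partner one earns the payoff of $a^\ast$, plus the value of its extra term, plus $q_{\rm sh}f+q_{\rm pr}z\ge0$. So every term in (7) has value at most zero:

$$q_{kj}\le t_kq_{k,j-1},\qquad q_Bt_{k+1}\le q_{kn}\ \ (k<d-1),\qquad q_{\rm sh}\le q_{d-1,n},\qquad q_{\rm sh}\le t_dq^\ast.$$

By (9) and the last inequality, $q_B\ge q^\ast\ge q_n>0$. Starting from $0<t_dq_n\le q_{\rm sh}\le q_{d-1,n}$, downward induction on $k$ gives $t_k>0$ and

$$t_{k+1}q_n\le q_{kn}\le t_k^nq_n.$$

With (10), this yields $z\ge t_1^{-n^d}$.

The role $b^\ast$ is used. Partner two's tests escape the term $[b^\ast]F$ in (7), which can only help them because $h>0$. So (6) gives

$$\rho_1\le1,\qquad p_{kj}w\le p_{k,j-1}\rho_k,\qquad\rho_{k+1}\le p_{kn}w\ \ (k<d-1),\qquad w\le p_{d-1,n}h,$$

where $p_{k0}=1$. The same induction shows that $\rho_k>0$ and $p_{kn}\le(\rho_k/w)^n$ for $k<d$. Hence $w/h\le(\rho_1/w)^{n^{d-1}}$, and so $h\ge w^{n^{d-1}}$.

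Finally, the waste at output 1 gives $\gamma q_B(f_1-2)\le\varepsilon$. Since $q_B=O(\varepsilon)$, we get $t_1\le q_Bf_1/9=O(\varepsilon)$. Consequently

$$z\ge c\,\varepsilon^{-n^d},\qquad h\ge c\,\varepsilon^{-n^{2d-1}}.$$

If all shares are at least $-L$, then $z,h\le2L+6$. Since $2d-1=2K-5$, it remains to show that $m^\ast=W^\ast$.

*The first best is approached.* For small $t>0$ put $t_1=t$, $t_{k+1}=\frac14(t_k/2)^n$ and $\tau=t_d$. Define

$$X_n=\frac9{1-\tau^2},\qquad X_{j-1}=\frac{X_j-5}\tau,\qquad z=\sum_{j=0}^nX_j,\qquad q_j=\frac{X_j}z,\qquad f_k=t_kz.$$

As $t\to0$ we have $z\to\infty$ and $q_0\to1$. Partner two shirks with probability $q_{\rm sh}=\tau q_n$. All other switches are off, and no tests are used. If $d\ge2$, assign $q^\ast=2q_n$ and $q_{kj}=q_n(t_k/2)^j$ out of the mass $q_0$.

By construction, the roles $a_j,a^\ast,a',a_{kj}$ earn exactly the payoff of $a_0$. Every term in (7) has value at most $-\tau X_n$, whereas $q_{\rm sh}f=\tau^2X_n$, so no test is profitable. The switches gain $3-z<0$ and $-f<0$. Thus any mixture of partner one's roles other than tests is a best response.

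Put $w=z-4$. If $d\ge2$, define $\rho_{k+1}=w(\rho_k/w)^n$ for $k<d-1$, and choose $\rho_1\in(0,1]$ by continuity so that $\rho_1+\dots+\rho_{d-1}=1$. Put $p_{kj}=(\rho_k/w)^j$. Determine $p_j,p',p^\ast$ from

$$\begin{gathered}p_1h=t,\qquad p_jw+p_{j+1}h=t\quad(1\le j<n),\\(p_n+p^\ast)w+p'h=t,\qquad p^\ast h=3+(2-p')w.\end{gathered}\tag{11}$$

In the unknowns $hp_j,hp',hp^\ast$, the matrix of this system tends to the identity as $h\to\infty$. So $hp_j\to t$, $hp'\to t$ and $hp^\ast\to3+2w$. Take $h\ge1$ so large that these probabilities lie in $(0,t)$, that $p^\ast w\le p'h$, and, if $d\ge2$, that $w\le p_{d-1,n}h$. The remaining probability goes to $a_0$.

By (11) and the choice of $\rho_1$, partner two is indifferent about shirking and among all his roles other than tests. Probing and the tests are not profitable. So we have an equilibrium.

Set $s_{10}=s_{20}=1$. The budget binds at $0$ and $H$. It holds at the other outputs because $f_k\ge\tau X_{n-1}\ge4$ and $\rho_k\le1$. The value is the sum of the payoffs of $a_0$ and $b_0$, namely

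$$W^\ast-\gamma\Big(2q_{\rm sh}z+10q_n\sum_{k<d}f_k+t\Big)=W^\ast-O(t).$$

The profile converges to $(a_0,b_0)$ with all switches off. ■

## 7 Necessary Liability under the Exact Budget Constraint

Under (1), one partner's shares determine the other's, and only one chain is available.

**Theorem 7** *Let $K\ge4$ and $n\ge1$. There is a two-partner game with $K$ outputs and at most $16Kn$ actions each for which, under (1), $m^\ast=W^\ast$ and $\theta\ge n^{K-2}$.*

**Proof.** *The game.* Now put $d=K-3$. Take any distinct outputs, and let $\pi^0$ be uniform. Choose a basis $Z,F,E_1,\dots,E_d$ of the vectors with coordinate sum zero, such that $Z\cdot y=4$ and the others are orthogonal to $y$. Their inner products $z,f,x_1,\dots,x_d$ with $s_1$ can be chosen freely. Their inner products with $s_2$ are then $4-z,-f,-x_1,\dots,-x_d$. Let $\delta>0$ be small in terms of $n$ and $K$.

The roles $a_0,b_0,a_{dj}$ and $b_{kj}$, for $1\le k\le d+1$ and $1\le j\le n$, have zero cost and zero term. By convention $[a_{d0}]=[b_{k0}]=1$. Let $A=\{a_{dj}:j\ge1\}$ and $B=\{b_{kj}:j\ge1\}$. A role $a^\ast$ has cost 1 and zero term.

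The remaining roles are tests, each with cost $\delta$. The terms of partner one's tests are

$$[b_{kj}]F-[b_{k,j-1}]E_k,\qquad E_{k+1}-[b_{kn}]F\qquad(k<d),\tag{12}$$

$$[b_{d,j-1}]E_d-[b_{dj}]F,\qquad[b_{d+1,j}]F-[b_{d+1,j-1}]Z.\tag{13}$$

The terms of partner two's tests are

$$[a_{d,j-1}]E_d-[a_{dj}]F,\qquad[a^\ast]F-E_1.\tag{14}$$

We call the last test $b^\ast$. There are five switches.

| Partner | Cost | Term |
|---|---|---|
| 1 | $-3$ | $-Z+([b_{dn}]-[b_{d+1,n}])F$ |
| 2 | $-3$ | $-Z+[a_{dn}]F$ |
| 1 | $\delta$ | $-F$ |
| 1 | $\delta$ | $(2[B]-1)F$ |
| 2 | $\delta$ | $(1-2[A])F$ |

Each test, each switch and $a^\ast$ lowers $W$ by at least $\gamma\delta$. Hence $W^\ast=\pi^0\cdot y$.

*Nearly efficient arrangements have large fines.* In an arrangement of value at least $W^\ast-\varepsilon$, the tests, the switches and $a^\ast$ have probability $O(\varepsilon)$. The first two switches give

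$$3+(q_{dn}-q_{d+1,n})f\le z\le1+p_{dn}f.\tag{15}$$

So $|f|\ge1$, and the third switch gives $f\ge1$. By the last two switches, $A$ and $B$ each have probability at most $(1+\delta)/2$. Hence $a_0$ and $b_0$ are used, and the term of every test is worth at most $\delta$ to its owner.

Put $t_k=\max(x_k,0)/f$. From (12) and (14), as long as the $t_k$ are at most one,

$$t_1\le O(\varepsilon)+\delta/f,\qquad t_{k+1}\le t_k^n+(n+1)\delta/f,\qquad p_{dn}\le t_d^n+n\delta/f.$$

We use $(u+v)^n\le2^n(u^n+v)$ for $u\ge0$ and $0\le v\le1$. Induction gives $t_k\le O(\varepsilon^{n^{k-1}})+C\delta/f$ and $p_{dn}\le O(\varepsilon^{n^d})+C\delta/f$, where $C$ depends only on $n$ and $K$. For small $\delta$ and $\varepsilon$ the $t_k$ are indeed at most one. By (15),

$$z\le\tfrac54+\beta f,\qquad\beta=O(\varepsilon^{n^d}).$$

Next, $(p_{dn}-q_{dn})f\le2n\delta$. If $x_d\le0$, this follows directly from (14). If $x_d>0$, add the first inequalities given by (13) and (14) to obtain

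$$(p_{dj}-q_{dj})f\le t_d(p_{d,j-1}-q_{d,j-1})f+2\delta,$$

and iterate. Now (15) gives $q_{d+1,n}f\ge2-2n\delta\ge7/4$.

The second test in (13), with $j=n$, then gives $z\ge3/2$. Hence $z\le6\beta f$. Iterating that test over $j$ yields $7/4\le(6\beta)^nf+n\delta$. Therefore $f\ge c\varepsilon^{-n^{d+1}}$. Since $f=O(L)$ and $d+1=K-2$, this is the required bound.

*The first best is approached.* For small $t$ put $t_1=t$ and $t_{k+1}=t_k^n$ for $k\le d$. Take $f\ge3t_{d+1}^{-n}$, and set

$$x_k=t_kf,\quad z=t_{d+1}f,\quad q_{kj}=t_k^j,\quad p_{dj}=t_d^j,\quad p^\ast=t-\delta/f,\quad q^\ast=1/f.$$

Put the remaining probability on $a_0$ and $b_0$, with all switches off. The term of $b^\ast$ is worth $\delta$, and those of the other tests are worth zero. The role $a^\ast$ just recovers its cost, and no switch is profitable. This is an equilibrium with value $W^\ast-O(t)$. ■

## 8 The Liability of Second-Best Contracts

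Let $\theta_{\le}(K,N)$ and $\theta_{=}(K,N)$ be the suprema of the liability exponent under (2) and (1) respectively, over two-partner games with $K$ outputs and at most $N$ actions each.

**Theorem 8** *We have $\theta_{\le}(2,N)=\theta_{=}(2,N)=0$. For a constant $C(K)$ depending only on $K$,*

$$\Big\lfloor\frac N{12K}\Big\rfloor^{2K-5}\le\theta_{\le}(K,N)\le C(K)N^{2K-5}\qquad(K\ge3),$$

$$\Big\lfloor\frac N{16K}\Big\rfloor^{K-2}\le\theta_{=}(K,N)\le C(K)N^{K-2}\qquad(K\ge4).$$

**Proof.** Combine Theorems 2, 5, 6 and 7. For the numbers of actions, note that each partner in Section 6 has at most $(2K-5)n+K+1\le3Kn$ roles and two switches. In Section 7 each has at most $2Kn$ roles and at most three switches. ■

**Remark 9** Each exponent measures the approach to the second best under its own budget constraint. At a given liability, permitting disposal can never hurt. The bounds concern the worst case: the examples use exact ties, and we make no claim about generic games. For three outputs under the exact budget constraint we have proved only the upper bound $O(N)$.

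The exponent is large already in games of moderate size. Taking $K=6$ and $n=2$ in Section 6 gives a partnership with at most 84 actions for each partner. It can come arbitrarily close to the first best, near a pure profile and with almost no waste. To come within $\varepsilon$, however, it needs a liability of at least $c\,\varepsilon^{-128}$.
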